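# A short convergence proof for the UMCD conjugate descent projection method for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abdullahi et al. (2025) introduced a conjugate descent projection method, called UMCD, for monotone equations with convex constraints. Their main theorem states that the residual norms have lower limit zero when the mapping is Lipschitz continuous and strongly monotone and a solution exists. We give a short proof of a stronger statement: if the mapping is continuous and monotone and a solution exists, then every infinite sequence generated by the method converges to a solution. The proof consists of the usual distance estimate and one passage to the limit. It needs no sufficient descent lemma, no global bound on the directions, and no lower bound on the step length. A two-dimensional example shows that the descent lemma behind the original proof is false and that the line search may fail to end. For continuous, strongly monotone problems with a solution, a restart removes this failure, and the same proof applies.

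**Keywords:** conjugate descent; monotone equations; convex constraints; projection method; global convergence

**Mathematics Subject Classification:** 65H10, 65K05, 90C30

## 1. Introduction

We study the problem of finding a point $x$ such that

$$\mathcal H(x)=0,\qquad x\in\psi. \tag{1.1}$$

Here $\psi\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\mathcal H:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(\mathcal H(x)-\mathcal H(y))^T(x-y)\ge 0\qquad\text{for all }x,y\in\mathbb R^n. \tag{1.2}$$

The norm is Euclidean. For a sequence of iterates $\{x_k\}$, we write $\mathcal H_k=\mathcal H(x_k)$ and $s_k=x_{k+1}-x_k$.

Problems of this kind occur within generalized proximal methods [1] and in sparse signal recovery [2]. When $n$ is large, it is attractive to search along a conjugate gradient (CG) direction $d_k=-\mathcal H_k+\beta_ks_{k-1}$, which requires no matrix. One classical choice of $\beta_k$ is Fletcher's conjugate descent (CD) parameter [3]. The analysis of such a method usually begins by establishing, at every iteration, the sufficient descent inequality

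$$\mathcal H_k^Td_k\le-\tau\|\mathcal H_k\|^2,\qquad \tau>0. \tag{1.3}$$

Solodov and Svaiter [4] introduced the hyperplane projection step for monotone equations, together with the distance estimate on which later proofs rest. Wang et al. [5] adapted it to convex constraints. Ou and Li [6] gave a unified analysis for directions of sufficient descent. Gonçalves and Menezes [7] combined a safeguard on the directions with approximate projections, and Kimiaei et al. [8] enforced an angle condition and a scaling rule.

The shortest arguments known to us for methods of this type have the form used by Jin et al. [9, Theorem 4.1] and by Hamiss et al. [10, Theorem 1]. They have four parts: inequality (1.3), a bound on the directions, the distance estimate, and a passage to the limit in a rejected line search test. They do not require Lipschitz continuity.

Abdullahi et al. [11] proposed a modified CD method, UMCD. Their main result [11, Theorem 3.1] states that a sequence generated by it satisfies

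$$\liminf_{k\to\infty}\|\mathcal H_k\|=0, \tag{1.4}$$

provided that $\mathcal H$ is Lipschitz continuous and strongly monotone and (1.1) has a solution. Their proof, the only one we know for this method, also starts from (1.3).

We prove this theorem without the first two of the four parts above. Assuming only continuity, monotonicity and the existence of a solution, we show that every infinite UMCD sequence converges to a solution. The distance estimate and the passage to the limit are the standard ones of [4, 5, 9, 10]. Our contribution is the pair of observations in Section 2 that makes them sufficient. This also closes a gap: Section 4 shows that UMCD can violate (1.3), so neither the proof in [11] nor a general theorem assuming (1.3) covers the method.

## 2. Motivation and derivation

We first recall the method. Fix $\xi>0$, $\varphi\le0$, $r>1$ and $\gamma\in(0,1)$. The direction of [11, (2.27)] is

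$$
d_k=\begin{cases}
-\mathcal H_k, & k=0,\\[2pt]
-\mathcal H_k-\dfrac{\xi(1+b_k)\|\mathcal H_k\|^2}{\mathcal H_{k-1}^Ts_{k-1}}\,s_{k-1}, & \mathcal H_k^Ts_{k-1}>0\ \text{ and }\ \mathcal H_{k-1}^Ts_{k-1}\ge r\|\mathcal H_k\|\|s_{k-1}\|,\\[10pt]
-\mathcal H_k+\dfrac{\|\mathcal H_k\|^2}{\max\{-\mathcal H_{k-1}^Ts_{k-1},\ \gamma\|\mathcal H_{k-1}\|\|s_{k-1}\|\}}\,s_{k-1}, & \text{otherwise},
\end{cases} \tag{2.1}
$$

where

$$b_k=\xi-\varphi\left(\frac{\sqrt\xi\,\mathcal H_k^Ts_{k-1}}{U_k}+\frac{\mathcal H_{k-1}^Ts_{k-1}}{V_k}\right)^2,$$

$$U_k=\|s_{k-1}\|\max\{\|\mathcal H_k\|,\xi\|\mathcal H_{k-1}\|\},\qquad V_k=\|s_{k-1}\|\max\{\|\mathcal H_{k-1}\|,\xi\|\mathcal H_k\|\}.$$

The formula for $b_k$ comes from an eigenvalue analysis in [11], which we will not need.

**Definition 2.1.** For $x\in\mathbb R^n$, the projection $P_\psi(x)$ is the point of $\psi$ nearest to $x$.

We use the standard inequality

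$$\|P_\psi(x)-y\|\le\|x-y\|,\qquad x\in\mathbb R^n,\ y\in\psi. \tag{2.2}$$

**The UMCD algorithm**

**Input:** $x_0\in\psi$, $\rho\in(0,1)$, $\sigma>0$, $\zeta>0$ and $\epsilon\ge0$. Put $k=0$ and $d_0=-\mathcal H_0$.

**Step i:** Stop if $\|\mathcal H_k\|\le\epsilon$.

**Step ii:** Let $\alpha_k$ be the first number $\alpha$ in the list $\zeta\rho,\zeta\rho^2,\dots$ for which

$$-\mathcal H(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\,\|\mathcal H(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.3}$$

**Step iii:** Put $z_k=x_k+\alpha_kd_k$.

**Step iv:** Stop if $z_k\in\psi$ and $\|\mathcal H(z_k)\|\le\epsilon$.

**Step v:** Put

$$x_{k+1}=P_\psi\big(x_k-\lambda_k\mathcal H(z_k)\big),\qquad \lambda_k=\frac{(x_k-z_k)^T\mathcal H(z_k)}{\|\mathcal H(z_k)\|^2}. \tag{2.4}$$

**Step vi:** Compute $d_{k+1}$ from (2.1).

**Step vii:** Increase $k$ by one and return to Step i.

In [11], $\epsilon=10^{-6}$ and the loop returns to Step ii. These differences affect only the stopping tests, which Section 3 never uses.

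Two observations take the place of the estimates on the direction in [11]:

- The second line of (2.1) can be selected only when the residual norm has just dropped by a factor of at least $r$. This cannot happen as consecutive iterates approach a point where $\mathcal H\ne0$, so that line never has to be estimated.
- The sign of $\mathcal H_k^Ts_{k-1}$ is unknown, but the projection always gives $\mathcal H(z_{k-1})^Ts_{k-1}\le0$. We therefore test $d_k$ against $\mathcal H(z_{k-1})$ instead of $\mathcal H_k$. The two residuals agree in the limit.

## 3. Convergence analysis

We work under the following assumptions.

**Assumption 3.1.** The mapping $\mathcal H$ is continuous on $\mathbb R^n$.

**Assumption 3.2.** The mapping $\mathcal H$ satisfies (1.2).

**Assumption 3.3.** Problem (1.1) has a solution.

The hypotheses of [11] imply all three. Like (1.4), the results of this section concern an infinite sequence generated by the algorithm, so every step is understood to be defined for every $k$.

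**Lemma 3.1.** *Under Assumptions 3.2 and 3.3, let $\{x_k\}$ be an infinite UMCD sequence. Then $\|x_k-x^*\|$ is nonincreasing for every solution $x^*$ of (1.1), and*

$$z_k-x_k\to0,\qquad s_k\to0,\qquad \mathcal H(z_k)^Ts_k\le0\quad\text{for all }k. \tag{3.1}$$

*Proof.* Put $v_k=\lambda_k\mathcal H(z_k)$. Multiplying (2.3), with $\alpha=\alpha_k$, by $\alpha_k/\|\mathcal H(z_k)\|$ gives

$$\lambda_k\ge0,\qquad \|v_k\|\ge\sigma\|z_k-x_k\|^2. \tag{3.2}$$

We have $v_k^T(x_k-z_k)=\|v_k\|^2$ by the choice of $\lambda_k$, and $v_k^T(z_k-x^*)\ge0$ by monotonicity. Hence $v_k^T(x_k-x^*)\ge\|v_k\|^2$, and (2.2) yields

$$\|x_{k+1}-x^*\|^2\le\|x_k-v_k-x^*\|^2\le\|x_k-x^*\|^2-\|v_k\|^2. \tag{3.3}$$

Thus the distances are nonincreasing and $v_k\to0$. By (3.2), $z_k-x_k\to0$.

Finally, $x_{k+1}$ is at least as near to $x_k-v_k$ as the point $x_k\in\psi$ is. This says $\|s_k+v_k\|\le\|v_k\|$, so $s_k\to0$. Squaring gives $\|s_k\|^2\le-2\lambda_k\mathcal H(z_k)^Ts_k$, so $\mathcal H(z_k)^Ts_k\le0$. $\square$

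**Theorem 3.1.** *Under Assumptions 3.1–3.3, every infinite UMCD sequence $\{x_k\}$ converges to a solution of (1.1). In particular, $\|\mathcal H_k\|\to0$, and (1.4) holds.*

*Proof.* By Lemma 3.1, $\{x_k\}$ is bounded. Take all limits along a subsequence on which $x_k\to\bar x\in\psi$, and suppose that $h:=\mathcal H(\bar x)\ne0$. Put $y_k=x_k+\rho^{-1}(z_k-x_k)$. By (3.1), the points $x_{k-1}$, $z_{k-1}$ and $y_k$ also tend to $\bar x$, so

$$\mathcal H_k,\quad \mathcal H_{k-1},\quad \mathcal H(z_{k-1}),\quad \mathcal H(y_k)\ \longrightarrow\ h.$$

By the Cauchy–Schwarz inequality, the second line of (2.1) requires $\|\mathcal H_{k-1}\|\ge r\|\mathcal H_k\|$. As $r>1$, this fails for large $k$, and the third line gives

$$d_k=-\mathcal H_k+\beta_ks_{k-1},\qquad \beta_k\ge0,\qquad \|\beta_ks_{k-1}\|\le\frac{\|\mathcal H_k\|^2}{\gamma\|\mathcal H_{k-1}\|}\to\frac{\|h\|}{\gamma}. \tag{3.4}$$

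After thinning the subsequence, we may therefore assume that $d_k\to d$. By (3.1) and (3.4), $\mathcal H(z_{k-1})^Td_k\le-\mathcal H(z_{k-1})^T\mathcal H_k$, and hence

$$h^Td\le-\|h\|^2<0. \tag{3.5}$$

In particular $d\ne0$, so $\alpha_k=\|z_k-x_k\|/\|d_k\|\to0$. For large $k$, the step $\alpha_k/\rho$ was thus tried in Step ii and rejected:

$$-\mathcal H(y_k)^Td_k<\sigma\rho^{-1}\alpha_k\|\mathcal H(y_k)\|\,\|d_k\|^2\to0.$$

This gives $h^Td\ge0$, contradicting (3.5).

Hence $\bar x$ is a solution. By Lemma 3.1, the whole sequence $\|x_k-\bar x\|$ is nonincreasing. Since a subsequence tends to zero, $x_k\to\bar x$. $\square$

**Remark 3.1.** The proof in [11] uses a three-case descent lemma, global bounds on $\mathcal H_k$, $b_k$, $d_k$ and $\mathcal H(z_k)$, the distance estimate, and a Lipschitz lower bound on the step length. Of these, only the distance estimate (3.3) is used above.

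**Remark 3.2.** The direction appears in slightly different forms in [11], and Theorem 3.1 covers all of them. In [11, (2.6)] and in the proofs there, the term containing $b_k$ differs from the one printed in [11, (2.27)]. This is immaterial, since any vector may stand in the second line of (2.1). Those proofs also use $\gamma\|\mathcal H_k\|\|s_{k-1}\|$ in the third line, which only changes the bound in (3.4) to $\|\mathcal H_k\|/\gamma$.

## 4. Numerical example

The proof of the descent lemma [11, Lemma 3.1] omits the case

$$\mathcal H_k^Ts_{k-1}>0,\qquad \mathcal H_{k-1}^Ts_{k-1}<r\|\mathcal H_k\|\|s_{k-1}\|.$$

The following exact computation shows that the lemma can fail in this case.

**Example 4.1.** Take $\rho=\zeta=0.9$, $\sigma=10^{-4}$ and $\epsilon=10^{-6}$, as in [11], with any admissible $\xi,\varphi,r,\gamma$. Put $\kappa=1/(2\zeta\rho)$ and

$$\psi=\mathbb R^2,\qquad \mathcal H(x)=\kappa\left[\begin{pmatrix}1&1\\-1&9\end{pmatrix}x+\begin{pmatrix}4\\0\end{pmatrix}\right],\qquad x_0=0.$$

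The symmetric part of the matrix is $\operatorname{diag}(1,9)$. Thus $\mathcal H$ is Lipschitz continuous and strongly monotone, and it vanishes at $(-3.6,-0.4)^T$. All the hypotheses of [11] hold.

Here $\mathcal H_0=\kappa(4,0)^T$. The first trial step $\zeta\rho$ gives $z_0=(-2,0)^T$ and $\mathcal H(z_0)=\kappa(2,2)^T$. It is accepted, because (2.3) reads $8\kappa^2\ge16\sqrt2\,\sigma\kappa^2$. Step v then gives

$$x_1=s_0=(-1,-1)^T,\qquad \mathcal H_1=\kappa(2,-8)^T,\qquad \mathcal H_0^Ts_0=-4\kappa,\qquad \mathcal H_1^Ts_0=6\kappa.$$

The third line of (2.1) applies, with denominator $D=\kappa\max\{4,4\sqrt2\,\gamma\}<6\kappa$. Therefore

$$\mathcal H_1^Td_1=\|\mathcal H_1\|^2\left(\frac{6\kappa}{D}-1\right)>0,$$

which violates (1.3). By monotonicity, $\mathcal H(x_1+\alpha d_1)^Td_1\ge\mathcal H_1^Td_1>0$ for every $\alpha>0$. No step satisfies (2.3), and Step ii never ends.

For the alternative denominator in Remark 3.2, $D=\kappa\max\{4,\sqrt{136}\,\gamma\}$, and the same failure occurs whenever $\gamma\le1/2$.

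Thus the premise that the algorithm generates the sequence, present both in [11, Theorem 3.1] and in Theorem 3.1 above, does not follow from the other hypotheses.

### 4.1. Application of the proof to a restarted algorithm

The usual CG restart prevents this breakdown. Add the following rule to Step vi:

$$\text{if }\ \mathcal H_{k+1}^Td_{k+1}\ge0,\ \text{ replace }d_{k+1}\text{ by }-\mathcal H_{k+1}. \tag{4.1}$$

The rule does not alter an infinite run of the original algorithm under the hypotheses of [11]. Indeed, strong monotonicity and (2.3) force $\mathcal H_k^Td_k<0$ whenever $d_k\ne0$, while $d_k=0$ would give $s_k=0$ and leave $d_{k+1}$ undefined.

**Corollary 4.1.** *Let $\mathcal H$ be continuous and strongly monotone, and let (1.1) have a solution. Then UMCD with rule (4.1) is well defined. It either stops at Step i or Step iv, or generates an infinite sequence converging to the solution. If $\epsilon>0$, it stops after finitely many iterations.*

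*Proof.* Suppose that iteration $k$ passes Step i. Then $\mathcal H_k\ne0$ and $\mathcal H_k^Td_k<0$. As $\alpha\to0$, the left side of (2.3) has a positive limit and the right side tends to zero, so Step ii ends.

A strongly monotone mapping has at most one zero in $\mathbb R^n$, and here that zero lies in $\psi$. Hence $\mathcal H(z_k)=0$ causes a stop at Step iv. Otherwise Step v is defined, and the one-step inequalities (3.2) and (3.3) give $v_k\ne0$ and $s_k\ne0$. Then $U_{k+1}$, $V_{k+1}$ and the denominator in the selected line of (2.1) are positive, so $d_{k+1}$ is defined.

Now suppose that the run is infinite. Lemma 3.1 does not depend on how the directions are chosen, and a restarted direction satisfies (3.4) with $\beta_k=0$. The proof of Theorem 3.1 therefore applies unchanged. It gives $\mathcal H_k\to0$, which Step i rules out when $\epsilon>0$. $\square$

## 5. Conclusions

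The convergence theorem for UMCD follows from the projection step and a single limiting argument. For a continuous monotone problem with a solution, every infinite sequence generated by the method converges to a solution, whatever vector is used in the modified CD line of the direction. The sufficient descent inequality is not needed for this conclusion and does not hold in general. The algorithm as published can break down in its line search, and for continuous, strongly monotone problems with a solution, rule (4.1) prevents this.

## References

1. A. N. Iusem, M. V. Solodov, Newton-type methods with generalized distances for constrained optimization, *Optimization*, **41** (1997), 257–278.
2. Y. Xiao, Q. Wang, Q. Hu, Non-smooth equations based method for $\ell_1$-norm problems with applications to compressed sensing, *Nonlinear Anal.*, **74** (2011), 3570–3577.
3. R. Fletcher, *Practical methods of optimization*, John Wiley & Sons, 2000.
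4. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: Nonsmooth, piecewise smooth, semismooth and smoothing methods*, Kluwer, 1999, 355–369.
5. C. Wang, Y. Wang, C. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, *Math. Methods Oper. Res.*, **66** (2007), 33–46.
6. Y. Ou, L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, *Numer. Algorithms*, **93** (2023), 1639–1660.
7. M. L. N. Gonçalves, T. C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases, preprint, Optimization Online, 2021.
8. M. Kimiaei, S. Shabani, M. Breuß, Subspace methods for min-max problems, arXiv:2609.17375, 2026.
9. J. Jin, H. Wang, K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924, 2024.
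10. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.
11. H. Abdullahi, A. K. Awasthi, M. Y. Waziri, I. A. R. Moghrabi, A. S. Halilu, K. Ahmed, S. M. Ibrahim, Y. B. Musa, E. M. Nadia, An improved convex constrained conjugate gradient descent method for nonlinear monotone equations with signal recovery applications, *AIMS Math.*, **10** (2025).
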